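\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\reach}{\operatorname{reach}}
\newcommand{\TMF}{T_{\mathrm{MF}}}
\newcommand{\WMF}{W_{\mathrm{MF}}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Constrained Cuts, Failed Joins, and Optimal Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streit and Garg find a min-cut satisfying a lattice-linear predicate with $O(n)$ rounds of advancement, or $O(k)$ rounds if the predicate has strong advancement and changes value at most $k$ times on any chain.
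We replace $k$ by the \emph{join defect} $d$, which counts how many failures of closure under joins can be stacked on one another.
It is at most $\lceil k/2\rceil$, and it is zero for every regular predicate, although $k$ can then be linear in $n$.
Under strong advancement, $d+1$ rounds of $n+1$ parallel calls suffice if $d$ is known, and one more round suffices otherwise.
We then prove that this is exactly optimal for black-box advancement procedures: with polynomially many calls per round, even randomized algorithms need $d+1$ rounds, for every $d$ up to a constant fraction of $n$.
More generally, with $p$ calls per round and $n<p\le 2^n$, the round complexity is $\Theta(\min\{d+1,\,n\log(2n/\log p)/\log p\})$.
The same construction shows that finding the least fixed point of a monotone map on $\{0,1\}^n$ takes $\Theta(n)$ rounds of polynomially many queries.
\end{abstract}

\section{Introduction}
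A flow network can have exponentially many minimum $(s,t)$-cuts, and an application may need one that obeys side conditions.
Finding such a cut is NP-hard in general.
However, the min-cuts form a distributive lattice \cite{PQ}, and Streit and Garg \cite{SG} used this to solve the problem for \emph{lattice-linear} conditions, meaning those whose satisfying cuts are closed under meets.
Their algorithm grows a cut by repeatedly asking an \emph{advancement} procedure for vertices that must join the source side.
After one max-flow computation, its parallel time is governed by the number of rounds of such calls.

On a network with $n$ non-terminal vertices there are $O(n)$ rounds.
The main complexity theorem of \cite{SG}, their Theorem~V.3, lowers this to $O(k)$ under two assumptions.
The predicate must have \emph{strong advancement}, so that one call reports every vertex that it forces.
It must also be a \emph{$k$-transition} predicate, one that changes value at most $k$ times along any chain of cuts.
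As they point out, $k$ can be $\Theta(n)$ even for a constraint as simple as uniformly directed cuts.
This leaves two questions: is $k$ the right parameter, and how far can parallel calls reduce the number of rounds?

We answer both for black-box advancement procedures.
A transition need not cost a round.
What costs a round is a \emph{join failure}, a pair of satisfying cuts whose join does not satisfy the predicate.
The \emph{join defect} $d$ is the largest number of such failures that can be stacked one above another.
We always have $d\le\lceil k/2\rceil$, and $d=0$ for all regular predicates.
Under strong advancement, our algorithm finds the least satisfying min-cut in
\[
O\bigl(\TMF+(d+1)(T_B+\log n)\bigr)
\]
parallel time and polynomial work outside the calls, where $\TMF$ and $T_B$ are the times of a max-flow and of one call.
The bound in \cite{SG} is $O(\TMF+kT_B)$.
Our algorithm also handles a conjunction when strong advancement is available only for the separate conjuncts.
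The price is that a round makes up to $n+1$ calls per conjunct instead of one, so the total work can be larger.

Our second result is that no further round can be saved.
For $n<p\le 2^n$, put
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(n,p)\triangleq\frac{n\log(2n/\log p)}{\log p},
\end{equation}
which is $\Theta(n)$ when $p$ is polynomial in $n$.
With $p$ calls per round, the deterministic and randomized round complexities for defect at most $d$ are $\Theta(\min\{d+1,\Lambda\})$.
They are \emph{exactly} $d+1$ when $d\le\gamma\Lambda$, for an absolute constant $\gamma>0$.
The usual way to prove such a bound is to hide a chain whose steps have about $\log p$ elements each, and it stops at $n/\log p$ rounds.
We recover the missing logarithm with a recursive construction in which a constant number of elements per step suffices against polynomially many calls.
Table~\ref{tab:results} collects the results.

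\begin{table*}[t]
\centering
\caption{Rounds of advancement after a max-flow. Our algorithms may make $p$ calls per round and per conjunct, where $n<p\le2^n$. The exact upper bounds assume that the bound $d$, $d_j$ or $k$ is known, and otherwise increase by one. Lower bounds are for randomized algorithms with black-box access.}
\label{tab:results}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{|X|l|l|l|}
\hline
\textbf{Task} & \textbf{Bound in \cite{SG}} & \textbf{Upper bound} & \textbf{Lower bound}\\
\hline\hline
Least min-cut; strong advancement, defect at most $d$ & $O(k)$; $k=\Theta(n)$ occurs at $d=0$ & $d+1$ & $d+1$ if $d\le\gamma\Lambda$\\ \hline
Least min-cut; strong advancement, $k$ transitions & $O(k)$ & $\lfloor k/2\rfloor+1$ & $\lfloor k/2\rfloor+1$ if $k\le\gamma\Lambda$\\ \hline
Least min-cut; conjuncts with strong advancement and defects at most $d_j$ & $O(n)$ & $1+\sum_j d_j$ & see first row\\ \hline
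Least min-cut; efficient advancement only & $O(n)$ & $O(\Lambda)$ & $\Omega(\Lambda)$, even if $d=0$, $k=2$\\ \hline
Irreducibles; regular, strong advancement & $O(k)$, with $O(kn)$ calls & $1$, with $n+1$ calls & $1$\\ \hline
\end{tabularx}
\end{table*}

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the model.
The technical contributions follow in this order:
\begin{itemize}
\item Section~\ref{sec:upper} defines the join defect and gives Algorithm~\ref{alg:main}, whose guarantee is Theorem~\ref{thm:upper}.
\item Section~\ref{sec:lower} proves the lower bound, Theorem~\ref{thm:lower}, and combines the two sides in Theorem~\ref{thm:main}.
\item Section~\ref{sec:apps} applies the results to irreducible min-cuts and to least fixed points.
\end{itemize}

\section{Related Work}\label{sec:related}
Lattice-linear predicates originate in the monitoring of distributed computations \cite{CG}, and were brought to combinatorial optimization in \cite{Garg20}.
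The work closest to ours is \cite{SG}, from which we take the problem and the notions of strong advancement and $k$-transition predicates.
Later papers give a common parallel framework for such problems \cite{AG} and convergence theorems under weak synchronization \cite{GG}.
We know of no earlier improvement of the round bounds in \cite{SG}, and no earlier matching lower bound.

Our algorithm uses two known ideas.
The first is slicing: a regular predicate is described by the least satisfying set containing each element \cite{GM}, and descriptions of conjuncts can be merged \cite{MG}.
When $d=0$, our single round is essentially this construction.
The second is Newton's method for fixed point equations over semirings \cite{HK,EKL}, which repeatedly solves a linearized system; see also the parallel evaluation of logic programs in \cite{UVG}.
Algorithm~\ref{alg:main} can be read as a Newton iteration in which slicing supplies the linearization.
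Those works analyze explicitly given systems, mainly through derivation trees.
Our contribution on this side is the join defect and the bound in terms of it, which needs no representation of the predicate.

Hiding a chain that can be uncovered only one step per round is a standard lower bound method for parallel convex and submodular minimization \cite{Nem,BS,CGJS}.
For instance, \cite{CGJS} obtains $\Omega(n/\log n)$ rounds for submodular minimization with polynomially many queries per round.
We follow the round-by-round form of these arguments, with a different hard distribution.
For monotone maps on $\{0,1\}^n$, finding some fixed point takes $\Theta(n)$ sequential queries \cite{BPR}; see \cite{CGLRY} for recent progress on grids.
These bounds count queries, and so do not limit algorithms that make polynomially many at once.

\section{Preliminaries}\label{sec:prelim}
The network $(V,E)$ has nonnegative capacities, terminals $s$ and $t$, and $n$ other vertices.
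We identify a \emph{cut} with its source side, a set $S$ with $s\in S$ and $t\notin S$.
Cuts are ordered by inclusion, so meet and join are intersection and union.
We write $S+v$ for $S\cup\{v\}$, and $\reach_H(S)$ for the set of vertices reachable from $S$ in a digraph $H$.
Logarithms are binary.

\subsection{Lattice-Linearity}
A predicate $B$ on cuts is \emph{lattice-linear} if its satisfying cuts are closed under intersection, and \emph{regular} if they are also closed under union.
This agrees with the definition by forbidden states \cite{CG,Garg20}.
For lattice-linear $B$ and a cut $S$, let $\cl_B(S)$ be the least satisfying cut containing $S$, or $V$ if there is none.
The vertices of $\cl_B(S)\setminus S$ are \emph{forbidden} at $S$.
They are the vertices outside $S$ that lie in every satisfying cut above $S$.

An algorithm accesses $B$ through \emph{calls} on cuts $S$ of its choice.
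\begin{itemize}
\item Under \emph{efficient advancement}, a call reports that $B(S)$ holds or returns some forbidden vertex.
\item Under \emph{strong advancement}, a call returns all forbidden vertices, or equivalently $\cl_B(S)$.
\end{itemize}
A \emph{round} is a batch of calls that are all chosen before any of them is answered.
The \emph{round complexity} of a task is the least worst-case number of rounds that solves it, with other computation free.
A randomized algorithm must be correct with probability at least $2/3$ on every input.

When we count time and work, the machine is a CRCW PRAM.
We write $\TMF,\WMF$ for the time and work of a max-flow, and $T_R,W_R$ for those of single-source reachability in a digraph on $V$ given by its adjacency matrix.
Repeated squaring gives $T_R=O(\log n)$ and $W_R=O(n^3\log n)$, and it finds the whole transitive closure.
With randomization one may instead take $T_R=O(n^{0.136})$ and $W_R=\widetilde O(n^2)$ \cite[Theorem 1]{ABPS}.

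\subsection{Max-Flows and Min-Cuts}\label{sec:flows}
Fix a max-flow, and let $D$ be its residual digraph.
It has an arc $(u,v)$ when $(u,v)$ is an unsaturated edge or $(v,u)$ carries positive flow.

\begin{lemma}[\cite{PQ}]\label{lem:PQ}
A cut is a min-cut if and only if no arc of $D$ leaves it.
\end{lemma}

A \emph{solution} is a min-cut satisfying $B$.
Solutions are closed under intersection.
Our task is to return the least one, or $\bot$ if there is none.

One correction to \cite{SG} is needed for a fair comparison.
Their test for forbidden vertices inspects only the arcs leaving the current cut, and this does not give strong advancement.
On an $s$--$t$ path with capacities $2,\ldots,2,1$, it finds one vertex per round, even if $B$ is always true.
The remedy is to precompute the transitive closure of $D$, start at $Z=\reach_D(\{s\})$, and repeat
\begin{equation}\label{eq:alt}
Z\gets\reach_D(\cl_B(Z))
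\end{equation}
until $B(Z)$ holds or $t\in Z$.
Until the last round, the successive sets $Z$ and $\cl_B(Z)$ form a chain on which $B$ alternates.
Hence the time is $O(\TMF+\log n+(k+1)T_B)$ for a $k$-transition predicate.
We compare against this repaired algorithm.

\begin{example}[Parallel Paths]\label{ex:paths}
Take $\nu$ internally disjoint paths $s\to a_i\to b_i\to t$ with unit capacities.
Write a cut $S$ as a pair $(X,Y)$, where $X=\{i\mid b_i\in S\}$ and $Y=\{i\mid a_i\in S\}$.
Path $i$ contributes $2$ to the capacity if $i\in X\setminus Y$, and $1$ otherwise.
So the min-cuts are the pairs with $X\subseteq Y$.

Let $B$ require $a_1\in S$, and $a_i\in S\Rightarrow b_{i+1}\in S$ for all $i<\nu$.
This predicate is regular, yet iteration~\eqref{eq:alt} enters only one new path per round after the first, and needs $\Omega(\nu)$ rounds.
\end{example}

\section{Only Failed Joins Cost Rounds}\label{sec:upper}
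In Example~\ref{ex:paths}, we could have asked at the outset what each single vertex forces, and then followed the answers through $D$ with no further calls.
This works because every union of answers satisfies $B$.
We now measure how often that property can fail.

\subsection{The Join Defect}
\begin{definition}[Join Defect]
A \emph{join failure} of $B$ is a pair of cuts $(S,S')$ that both satisfy $B$, while $S\cup S'$ does not.
A sequence of join failures $(S_i,S'_i)$ is \emph{stacked} if
\[
S_i\cup S'_i\subseteq S_{i+1}\cap S'_{i+1}\quad\text{for all } i.
\]
The \emph{join defect} $d(B)$ is the greatest length of a stacked sequence.
\end{definition}

\begin{lemma}\label{lem:defect}
Let $B,B_1,B_2$ be lattice-linear.
\begin{enumerate}
\item $d(B)=0$ if and only if $B$ is regular.
\item If $B$ changes from true to false at most $r$ times on every chain, then $d(B)\le r$. If $B$ is a $k$-transition predicate, then $d(B)\le\lceil k/2\rceil$.
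\item $d(B_1\wedge B_2)\le d(B_1)+d(B_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim restates the definitions.
A stacked sequence of length $d\ge1$ gives the chain
\[
S_1\subseteq S_1\cup S_1'\subseteq S_2\subseteq\cdots\subseteq S_d\cup S'_d,
\]
on which $B$ alternates starting from true.
It has $2d-1$ transitions, of which $d$ go from true to false.
This proves the second claim.
For the third, a join failure of $B_1\wedge B_2$ is a join failure of $B_1$ or of $B_2$, and subsequences of stacked sequences are stacked.
\end{proof}

\begin{example}
An implicational cut predicate \cite{SG} has the form $U\subseteq S\Rightarrow u\in S$.
It changes from true to false at most once on a chain, so its defect is at most $1$.
If $|U|\le1$, it is regular.
A cut is \emph{uniformly directed} if no edge enters it.
This condition is regular, but has $\Theta(n)$ transitions on a path \cite{SG}.
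Its conjunction with $r$ arbitrary implications has defect at most $r$.
\end{example}

\subsection{Advancing from Every Vertex at Once}
Let $B=B_1\wedge\cdots\wedge B_q$, where each $B_j$ is lattice-linear with strong advancement.
The case $q=1$ is the setting of \cite{SG}.
Let $T_B$ be the greatest time of a call to one conjunct, and let $W_B$ be the work of calling every conjunct once.
Answers are bit vectors, so $W_B\ge qn$.

Algorithm~\ref{alg:main} keeps a min-cut $Z$ that lies below every solution.
In each round it learns what each additional vertex would force together with $Z$.
It records the answers as arcs, and follows these arcs and the residual arcs as far as possible.

\begin{algorithm}[t]
\caption{Least Solution by Linearization}\label{alg:main}
\DontPrintSemicolon
compute a max-flow and its residual digraph $D$\;
$Z\gets\reach_D(\{s\})$\;
\While{$t\notin Z$}{
  $U\gets\bigl(V\setminus(Z+t)\bigr)+s$\;
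  \ForEach{$j\le q$ and $v\in U$ in parallel}{
    $C_{j,v}\gets\cl_{B_j}(Z+v)$\;
  }
  $H\gets D$ plus all arcs $(v,w)$ with $v\in U$ and $w\in\bigcup_jC_{j,v}$\;
  \lIf{$C_{j,s}=Z$ for all $j$}{\Return $Z$}
  $Z\gets\reach_H(\{s\})$\;
}
\Return $\bot$\;
\end{algorithm}

Let $Z_0$ be the initial value of $Z$, and let $Z_i$ be the value assigned at the end of round $i$.
Note that $C_{j,s}=\cl_{B_j}(Z)\supseteq Z$.
So the sets $Z_i$ increase, and a round returns $Z$ exactly when $B(Z)$ holds.

\begin{lemma}\label{lem:round}
Let $H$ be the digraph built in round $i$.
\begin{enumerate}
\item No arc of $H$ leaves a solution.
\item If no arc of $H$ leaves a cut $S$, then $S$ is a min-cut. Moreover, for each $j$, it is the union of a nonempty family of cuts that contain $Z_{i-1}$ and satisfy $B_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the first claim by induction, along with the statement that every solution $S$ contains $Z_{i-1}$.
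Lemma~\ref{lem:PQ} shows that no arc of $D$ leaves $S$, and so $Z_0\subseteq S$.
Suppose that $Z_{i-1}\subseteq S$ and $v\in U\cap S$.
Then $S$ contains $Z_{i-1}+v$ and satisfies $B_j$, whence $C_{j,v}\subseteq S$.
Thus no arc of $H$ leaves $S$, and $Z_i\subseteq S$.

For the second claim, $S$ is a min-cut because $H$ contains $D$.
For each $v\in U\cap S$, which includes $v=s$, we have $Z_{i-1}+v\subseteq C_{j,v}\subseteq S$.
Every vertex of $S$ lies in $Z_{i-1}$ or in $U$, so these sets cover $S$.
None of them contains $t$, so each satisfies $B_j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $B=B_1\wedge\cdots\wedge B_q$, where each $B_j$ is lattice-linear with strong advancement, and let $d\ge\sum_jd(B_j)$ be an integer.
Algorithm~\ref{alg:main} returns the least solution, or $\bot$ if there is none, within $d+2$ rounds of at most $n+1$ calls per conjunct.
Its time and work are
\begin{gather*}
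O\bigl(\TMF+(d+1)(T_B+T_R)\bigr),\\
O\bigl(\WMF+(d+1)(nW_B+W_R)\bigr).
\end{gather*}
If $d$ is known, then $d+1$ rounds suffice.
If $q=1$ and $B$ is known to be a $k$-transition predicate, then $\lfloor k/2\rfloor+1$ rounds suffice.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:round}, each $Z_i$ lies in every solution, and it is a min-cut unless it contains $t$.
So there is no solution if $t\in Z_i$, and $Z_i$ is the least solution if it is a cut satisfying $B$.

Suppose that $i\ge1$ and $Z_i$ is a cut violating some $B_j$.
Write $Z_i$ as the union given by Lemma~\ref{lem:round}, and form this union one member at a time.
The first partial union satisfies $B_j$ and the last does not.
At the first step that violates $B_j$, we obtain a join failure $(S_i,S_i')$ of $B_j$ with
\[
Z_{i-1}\subseteq S_i\cap S_i'\quad\text{and}\quad S_i\cup S_i'\subseteq Z_i.
\]
Now let $Z_1,\ldots,Z_i$ all be cuts violating $B$.
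Their failures are stacked, and at most $d(B_j)$ of them belong to $B_j$.
Therefore $i\le d$.

If the algorithm computes $Z_{d+1}$, then $Z_1,\ldots,Z_d$ were cuts violating $B$.
So $Z_{d+1}$ contains $t$ or is the least solution.
An algorithm that knows $d$ can stop here, and otherwise one more round confirms the answer.

For the last claim, let $q=1$ and let $Z_0,\ldots,Z_i$ be cuts violating $B$.
Then $B$ alternates on the chain
\[
Z_0\subseteq\cl_B(Z_0)\subseteq Z_1\subseteq\cdots\subseteq\cl_B(Z_{i-1})\subseteq Z_i.
\]
Thus $2i\le k$, and the same reasoning applies with $\lfloor k/2\rfloor$ in place of $d$.

Finally, a round consists of its calls, one reachability computation, and constant time and $O(qn^2)$ work to build $H$ and test for termination.
\end{proof}

When $q=1$, we can run Algorithm~\ref{alg:main} and iteration~\eqref{eq:alt} side by side and keep the first answer.
The time is then
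\[
O\bigl(\TMF+\log n+\min\{(k+1)T_B,\,(d+1)(T_B+\log n)\}\bigr).
\]
This is never worse than the repaired bound of \cite{SG}.
On Example~\ref{ex:paths}, where $T_B=O(1)$, the time after the max-flow drops from linear to logarithmic.

\subsection{Looking Ahead}
When the defect is large, extra calls can be spent on guessing the next few vertices.

\begin{proposition}\label{prop:look}
Let $n<p\le2^n$.
For every lattice-linear predicate with efficient advancement, the least solution or $\bot$ can be found deterministically in $O(\Lambda)$ rounds of $p$ calls.
\end{proposition}
\begin{proof}
Consider the following sequential procedure, started at $Z=\{s\}$.
If an arc of $D$ leaves $Z$, add its head.
Otherwise make a call at $Z$, and either stop or add the forbidden vertex returned.
Stop with $\bot$ if $t$ is added.
Every solution contains $Z$ throughout, and there are at most $n+1$ steps.
One round of calls on all cuts obtained by adding at most $j$ vertices to $Z$ simulates $j+1$ steps.

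Let $\ell=\log p$, $g=\log(2n/\ell)\ge1$ and $j=\lfloor\ell/(8g)\rfloor$.
If $j=0$, there is one call per round.
Otherwise there are at most $(en/j)^j$.
Since $x\log(en/x)$ increases on $(0,n]$,
\[
j\log\frac{en}{j}\le\frac{\ell}{8g}\log(4e\,g\,2^g)\le\ell .
\]
So $p$ calls suffice, and the number of rounds is $\lceil(n+1)/(j+1)\rceil=O(ng/\ell)=O(\Lambda)$.
\end{proof}

\section{The Round Bounds are Optimal}\label{sec:lower}
We now show that Theorem~\ref{thm:upper} and Proposition~\ref{prop:look} together leave no room for improvement.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property.
Let $n<p\le2^n$, and let $N$ be an integer with $1\le N\le\gamma\Lambda$.
On a fixed unit-capacity network with $n$ non-terminal vertices, no randomized algorithm with $N$ rounds of $p$ calls decides whether a solution exists, in either of these settings:
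\begin{enumerate}
\item $B$ is a lattice-linear $2N$-transition predicate with $d(B)\le N$, given by strong advancement;
\item $B$ has at most one satisfying cut, and is given by efficient advancement.
\end{enumerate}
\end{theorem}

The hard predicates hide a sequence of small blocks.
A call containing the first $\theta$ blocks is told the next one.
A large call could contain several future blocks by chance, so we declare sets with too many unexplained elements \emph{unsafe}, and give a useless answer on them.

The difficulty is that the safe sets must be closed under subsets and must include every prefix of the sequence.
A small allowance for unexplained elements is soon used up by the blocks themselves, so it must be renewed many times.
Each renewal creates new safe sets, which could reveal the future.
We arrange the renewals in a tree, so that any later safe set that an algorithm can find is already safe now.

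\subsection{A Tree of Pools}\label{sec:tree}
Let $\nu=\lfloor n/2\rfloor$ and $L=\lceil3\log p\rceil+3$.
If $\nu<2^{23}L$, then $\Lambda$ is bounded by an absolute constant, and the theorem is vacuous for small enough $\gamma$.
Otherwise, define:
\begin{itemize}
\item $h\ge1$, the largest integer with $2^{18h+5}L\le\nu$;
\item $\beta=\lceil L/h\rceil$, the block size;
\item $M$, the largest multiple of $\beta$ with $16\cdot4^hM\le\nu$.
\end{itemize}
Since $h\le L$, we have $\beta\le\min\{L,2L/h\}$.
Also, $\nu/(16\cdot4^h)\ge2\cdot16^{4h}L\ge2\beta$.
Hence
\begin{equation}\label{eq:M}
M\ge\frac{\nu}{32\cdot4^h}\ge16^{4h}L.
\end{equation}
The number of blocks will be
\[
N^*\triangleq\frac{4^hM}{\beta}\ge\frac{\nu h}{64L}=\Omega(\Lambda),
\]
where we used $L=\Theta(\log p)$ and $h=\Theta(\log(\nu/L))$.
We choose $\gamma$ so that $\gamma\Lambda\le N^*$.

Take the complete ordered tree of height $h$ in which each internal node has four children.
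For $0\le i\le h$, set
\[
n_i=16\cdot4^hM/2^i,\qquad m_i=4^{h-i}M,
\]
so that $m_i/n_i=2^{-i}/16$.
Traverse the tree depth first from left to right, and \emph{draw} elements of $[\nu]=\{1,\ldots,\nu\}$ as follows.
\begin{itemize}
\item The \emph{pool} of the root is a fixed set of $n_0$ elements.
\item On entering a node $x$ of depth $i\ge1$, choose its pool $P_x$ uniformly among the $n_i$-subsets of the undrawn part of its parent's pool.
\item At a leaf, draw $M/\beta$ \emph{blocks} in succession. Each is a uniformly random $\beta$-subset of the undrawn part of the leaf's pool.
\end{itemize}
Exactly $m_i$ elements are drawn during the visit to a node of depth $i$, all from its pool.
So at least $n_i-m_i\ge\frac{15}{16}n_i$ elements of that pool stay undrawn throughout the visit, and the process is well defined.

Let $A_\theta$ be the union of the first $\theta$ blocks, with $A_0=\varnothing$.
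For a node $x$, let $A^x$ be the set drawn before $x$ is entered, and put $Q_x=A^x\cup P_x$.
During the visit to $x$, every element drawn so far lies in $Q_x$.

If $x$ has depth $i\ge1$ and is the $j$th child of its parent, give it the \emph{budget}
\[
\tau_x=16^{4i-j}L.
\]
By \eqref{eq:M}, $L\le\tau_x\le M$.
Moreover,
\begin{equation}\label{eq:budgets}
\begin{aligned}
\tau_x&\ge16\tau_y&&\text{if $y$ is a later sibling of $x$},\\
\tau_x&\le\tau_z&&\text{if $z$ is a descendant of $x$}.
\end{aligned}
\end{equation}

\begin{definition}[Safe Sets]
A leaf $\lambda$ \emph{accepts} $Y\subseteq[\nu]$ if $|Y\setminus A^\lambda|\le2M$, and $|Y\setminus Q_x|\le\tau_x$ for every non-root node $x$ on the path from the root to $\lambda$, including $\lambda$.
The set $Y$ is \emph{safe} if some leaf accepts it.
\end{definition}

Subsets of safe sets are safe.
Each $A_\theta$ with $\theta\ge1$ is safe, since the leaf that draws block $\theta$ accepts it.

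\subsection{What One Call Reveals}
Fix $0\le\theta<N^*$.
Let the \emph{history} $\HH_\theta$ consist of all random choices made before block $\theta+1$ is drawn, and let $\lambda$ be the leaf that draws this block.
Call $Y$ \emph{$\theta$-safe} if it is accepted by $\lambda$ or by an earlier leaf.
This property is determined by $\HH_\theta$.

Let $x_0,\ldots,x_h=\lambda$ be the path from the root.
Call a node \emph{pending} if it is a later sibling of some $x_i$.
There are at most $3h$ pending nodes, and every leaf after $\lambda$ lies in the subtree of one of them.
We first show that the set $Q_y$ of a pending node is hard to predict.

\begin{lemma}\label{lem:spread}
For every value of $\HH_\theta$, every pending node $y$, and every fixed set $T$ disjoint from $A_\theta$,
\[
\Pr[T\subseteq Q_y\mid\HH_\theta]\le(2/3)^{|T|}.
\]
\end{lemma}
\begin{proof}
Let $y$ be a later sibling of $x_i$.
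Then
\[
Q_y\setminus A_\theta=R_h\cup R_{h-1}\cup\cdots\cup R_{i-1}\cup P_y,
\]
where the sets on the right are generated in the order shown:
\begin{itemize}
\item $R_h$ is the set that remains to be drawn at $\lambda$;
\item for $i\le j<h$, $R_j$ is the set drawn in the subtrees of the children of $x_j$ after $x_{j+1}$;
\item $R_{i-1}$ is the set drawn in the subtrees of the siblings strictly between $x_i$ and $y$.
\end{itemize}

Condition on all choices made before the generation of $R_j$ begins.
The size of $R_j$ is fixed and at most $m_j$.
Its distribution is invariant under permutations of the currently undrawn part of $P_{x_j}$, since the process generating it treats those elements symmetrically.
So $R_j$ is a uniformly random subset of its size in a set of at least $n_j-m_j$ elements.
Hence it contains a given set $T'$ with probability at most $\rho_j^{|T'|}$, where
\[
\rho_j=\frac{m_j}{n_j-m_j}\le\frac{2^{-j}}{15}.
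\]
Likewise, given all earlier choices, $P_y$ contains $T'$ with probability at most $\rho^{|T'|}$, where $\rho=n_i/(n_{i-1}-m_{i-1})\le8/15$.

Sum over all ways to assign each element of $T$ to one of these sets, and multiply the conditional bounds in order.
The result is at most
\[
\Bigl(\rho+\sum_j\rho_j\Bigr)^{|T|}\le\Bigl(\frac{8}{15}+\frac{2}{15}\Bigr)^{|T|}.\qedhere
\]
\end{proof}

The next lemma says that a call can neither skip a block nor detect a future renewal.

\begin{lemma}\label{lem:call}
Fix a value of $\HH_\theta$ and a set $Y\subseteq[\nu]$.
\begin{enumerate}
\item If $Y$ is $\theta$-safe, then $\Pr[A_{\theta+1}\subseteq Y\mid\HH_\theta]\le2^{-L}$.
\item Otherwise, $\Pr[Y\text{ is safe}\mid\HH_\theta]\le3h\,2^{-L}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, $Y$ is accepted by a leaf $\mu$ with $A^\mu\subseteq A_\theta$.
So $|Y\setminus A_\theta|\le2M$.
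The next block is a uniform $\beta$-subset of a set that is disjoint from $A_\theta$ and has at least $n_h-M\ge2^{h+1}M$ elements.
It lies in $Y$ with probability at most $2^{-h\beta}\le2^{-L}$.

In the second case, fix a pending node $y$, a later sibling of $x_i$.
It suffices to show that $Y$ is accepted by a leaf in the subtree of $y$ with probability at most $2^{-L}$.

Suppose first that $|Y\setminus A_\theta|<16\tau_y$.
We claim that no such leaf accepts $Y$.
If one did, then $Y$ would meet the budgets of the common ancestors $x_1,\ldots,x_{i-1}$.
For $j\ge i$ we have $A_\theta\subseteq Q_{x_j}$, so \eqref{eq:budgets} gives
\[
|Y\setminus Q_{x_j}|\le|Y\setminus A_\theta|\le\tau_{x_i}\le\tau_{x_j}.
\]
Also, $|Y\setminus A^\lambda|\le|Y\setminus A_\theta|+M\le2M$.
Thus $\lambda$ would accept $Y$, although $Y$ is not $\theta$-safe.

Suppose now that $|Y\setminus A_\theta|\ge16\tau_y$.
Write $\tau=\tau_y$, and fix $T\subseteq Y\setminus A_\theta$ of size $16\tau$.
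Acceptance in the subtree of $y$ requires $|T\setminus Q_y|\le\tau$, so some $15\tau$ elements of $T$ must lie in $Q_y$.
By Lemma~\ref{lem:spread}, this has probability at most
\[
\binom{16\tau}{\tau}\Bigl(\frac23\Bigr)^{15\tau}
\le\bigl(16e\,(2/3)^{15}\bigr)^{\tau}\le2^{-\tau}\le2^{-L},
\]
since $16e<44$ and $(2/3)^{15}<1/400$.
\end{proof}

\subsection{The Hard Predicates}\label{sec:hard}
Use the network of Example~\ref{ex:paths}.
If $n$ is odd, add an isolated vertex, which the predicate $B$ below ignores.
Fix $1\le N\le N^*$ and an independent uniform bit $\xi$.

Call $Y$ \emph{admissible} if it is safe and, in case $\xi=0$, it does not contain $A_N$.
Let $F(Y)=A_{\theta+1}$, where $\theta$ is the largest index at most $N-1$ with $A_\theta\subseteq Y$.
The admissible sets are closed under subsets, and $F$ is monotone.
Define
\[
B(X,Y)\triangleq(Y\text{ is admissible})\wedge(F(Y)\subseteq X).
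\]

\begin{lemma}\label{lem:hard}
The predicate $B$ is lattice-linear, is a $2N$-transition predicate, and has $d(B)\le N$.
Its closure is $\cl_B(X,Y)=(X\cup F(Y),Y)$ if $Y$ is admissible, and $V$ otherwise.
A solution exists if and only if $\xi=1$, and then the least solution is $(A_N,A_N)$.
\end{lemma}
\begin{proof}
If $(X,Y)$ and $(X',Y')$ satisfy $B$, then $Y\cap Y'$ is admissible and $F(Y\cap Y')\subseteq F(Y)\cap F(Y')\subseteq X\cap X'$.
So $B$ is lattice-linear.
The formula for the closure holds because no superset of an inadmissible set is admissible.

On any chain, $Y$ is admissible on an initial segment.
Within this segment $B$ can become false only when $F(Y)$ grows, which happens at most $N-1$ times.
So $B$ becomes true at most $N$ times there.
Afterwards there is at most one more transition, from true to false.
This gives at most $2N$ transitions, and Lemma~\ref{lem:defect} gives $d(B)\le N$.

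A solution has $F(Y)\subseteq X\subseteq Y$.
By the maximality in the definition of $F$, this forces $F(Y)=A_N$.
Thus $A_N\subseteq X\subseteq Y$, and admissibility forces $\xi=1$.
Conversely, if $\xi=1$, then $(A_N,A_N)$ is a solution because $A_N$ is safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By averaging over the algorithm's coins, it suffices to show that a deterministic algorithm with $N$ rounds determines $\xi$ with probability at most $5/8$.

Consider an \emph{ideal run}, in which a call $(X,Y)$ of round $\theta+1$, for $0\le\theta<N$, is answered as follows.
If $Y$ is not $\theta$-safe, the answer is $V$.
Otherwise it is $(X\cup A_{\theta'+1},Y)$, where $\theta'$ is the largest index at most $\theta$ with $A_{\theta'}\subseteq Y$.
These answers depend only on $\HH_\theta$ and block $\theta+1$.
By induction, the calls of round $\theta+1$ are determined by $\HH_\theta$.
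The output of the ideal run is independent of $\xi$, and so equals $\xi$ with probability at most $1/2$.

Say that a call of round $\theta+1$ in the ideal run is \emph{bad} if $Y$ is $\theta$-safe and contains $A_{\theta+1}$, or if $Y$ is safe but not $\theta$-safe.
Since $N\le p$ and $3h\le p$, Lemma~\ref{lem:call} bounds the probability of any bad call by
\[
Np\cdot3h\,2^{-L}\le p^3\,2^{-L}\le1/8.
\]

A call that is not bad receives its true answer.
Indeed, if $Y$ is not $\theta$-safe, then it is unsafe and its closure is $V$.
If it is $\theta$-safe, then it contains neither $A_{\theta+1}$ nor $A_N$.
So it is admissible, and $F(Y)=A_{\theta'+1}$.
Thus the real and ideal runs coincide when no call is bad, and the success probability is at most $1/2+1/8$.
With Lemma~\ref{lem:hard}, this settles the first setting.

For the second, let $B'$ be true only on the least solution for $B$, and false everywhere if $\xi=0$.
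Answer a call to $B'$ on $S=(X,Y)$ by these rules:
\begin{itemize}
\item If $X\not\subseteq Y$, return $a_i$ for the least $i\in X\setminus Y$.
\item If $X\subseteq Y$ and $B(S)$ is false, return the first vertex of $\cl_B(S)\setminus S$.
\item If $S$ is a solution for $B$, report that $B'(S)$ holds when it does, and return $t$ otherwise.
\end{itemize}
Each returned vertex is forbidden for $B'$, because a cut satisfying $B'$ is the least solution for $B$.
In the ideal run, use the first two rules with the ideal answer in place of $\cl_B(S)$, and answer $t$ if neither yields a vertex.
A call on a solution for $B$ is always bad, since its set $Y$ is safe and contains $A_N$.
So the two runs again coincide unless some call is bad, and the same bound follows.
\end{proof}

We can now state the full result.

\begin{theorem}\label{thm:main}
Let $n<p\le2^n$.
With $p$ calls per round, the deterministic and randomized round complexities of finding the least min-cut satisfying a lattice-linear predicate, or reporting that none exists, are as follows.
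\begin{enumerate}
\item For strong advancement and defect at most $d$, they are $\Theta(\min\{d+1,\Lambda\})$, and exactly $d+1$ if $d\le\gamma\Lambda$.
\item For strong advancement and $k$-transition predicates, they are $\Theta(\min\{k+1,\Lambda\})$, and exactly $\lfloor k/2\rfloor+1$ if $k\le\gamma\Lambda$.
\item For efficient advancement, they are $\Theta(\Lambda)$, even for regular $2$-transition predicates.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} and Proposition~\ref{prop:look}.
For the lower bounds, apply Theorem~\ref{thm:lower} with $N$ equal to $\min\{d,\lfloor\gamma\Lambda\rfloor\}$, $\min\{\lfloor k/2\rfloor,\lfloor\gamma\Lambda\rfloor\}$ and $\lfloor\gamma\Lambda\rfloor$, respectively.
In the third case, a predicate with at most one satisfying cut is regular and has at most two transitions on a chain.
If $N=0$, one round is still needed to distinguish the two constant predicates.
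\end{proof}

\section{Applications}\label{sec:apps}
We give one consequence of each bound.

\subsection{Irreducibles in One Round}
The solutions for a regular predicate form a ring of sets.
By Birkhoff's theorem \cite{Birkhoff}, its irreducibles are obtained by taking, for each vertex, the least solution containing it.
Streit and Garg compute these with $O(kn)$ calls in $O(k)$ rounds, and use them for enumeration and slicing.
The first round of Algorithm~\ref{alg:main} already contains this information, as in the slicing constructions of \cite{GM,MG}.

\begin{corollary}
Let $B$ be a conjunction of regular predicates, each with strong advancement.
The irreducible solutions can be found with one round of at most $n+1$ calls per conjunct, in $O(\TMF+T_B+\log n)$ time and $O(\WMF+nW_B+n^3\log n)$ work.
\end{corollary}
\begin{proof}
Let $H$ be the digraph of the first round.
Each conjunct is closed under unions, so by Lemma~\ref{lem:round} the solutions are exactly the cuts that no arc of $H$ leaves.
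Hence $\reach_H(\{s,v\})$ is the least solution containing $v$, unless it contains $t$, in which case no solution contains $v$.
One transitive closure computation gives all of these sets.
\end{proof}

\subsection{Least Fixed Points}
The least fixed point of a monotone map on the subsets of $[\nu]$ is reached by at most $\nu$ iterations from the empty set.
Our construction shows that, in the worst case, polynomially many parallel evaluations save only a constant factor.

\begin{corollary}
Let $2\nu<p\le2^\nu$.
Given black-box access to a monotone map $\Phi:2^{[\nu]}\to2^{[\nu]}$, finding its least fixed point with $p$ evaluations per round has deterministic and randomized round complexity $\Theta(\Lambda(\nu,p))$.
This is $\Theta(\nu)$ when $p$ is polynomial in $\nu$.
\end{corollary}
\begin{proof}
For the upper bound, start at $Z=\varnothing$ and repeatedly add one element of $\Phi(Z)\setminus Z$.
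The set $Z$ stays inside the least fixed point.
It ends with $\Phi(Z)\subseteq Z$, and then equals that fixed point by the Knaster--Tarski theorem.
Look ahead as in Proposition~\ref{prop:look}.

For the lower bound, use Section~\ref{sec:hard} with $n=2\nu$.
Put $\Phi(Y)=F(Y)$ for admissible $Y$, and $\Phi(Y)=[\nu]$ otherwise.
This map is monotone, and one call to $\cl_B(\varnothing,Y)$ evaluates it.
Its iterates from the empty set are $A_1,\ldots,A_N$, followed by $A_N$ if $\xi=1$ and by $[\nu]$ if $\xi=0$.
Since $A_N\ne[\nu]$, the least fixed point determines $\xi$.
The proof of Theorem~\ref{thm:lower} now gives $\Omega(\Lambda(2\nu,p))=\Omega(\Lambda(\nu,p))$ rounds.
\end{proof}

\section{Conclusion}
For min-cuts under lattice-linear constraints with strong advancement, the join defect takes the place of the transition number.
With more than $n$ but polynomially many black-box calls per round, a bound $d$ on the defect determines the round complexity exactly, up to values of $d$ linear in $n$.
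Two questions remain.
We do not know the best tradeoff between rounds and calls when fewer than $n$ calls are allowed per round, even for regular predicates.
Also, our lower bound says nothing about algorithms that read an explicit description of the predicate, for which structure beyond the defect may help.

\end{document}
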